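# Approximating Linear-Gaussian Dynamical Systems with Observable Operator Models and Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large an observable operator model (OOM) or a hidden Markov model (HMM) must be to approximate a linear-Gaussian system in total variation. For every nondegenerate system of dimension $n$, run for $N$ steps with fixed actions, the answer is governed by the canonical correlations $\rho_i$ between past and future. The logarithm of the smallest OOM dimension is the largest value over time of $\sum_i[\rho_i^2\log(1/\rho_i)-\frac12\log(1-\rho_i^2)]$, up to constant factors and an additive polylogarithmic term. At accuracy $1/n$ or finer, the logarithm of the smallest number of HMM states is the largest value of Wyner's common information $\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$, up to a factor $O(\log N)$ and an additive polylogarithmic term. The factor $\log N$ is sometimes necessary. Finally, for each fixed $0<\eta<1/2$ we exhibit a stable first-order autoregression that has OOMs of polynomial size over $n$ steps, but needs $\exp(\Omega(n^{1/2-\eta}))$ hidden states for any nontrivial accuracy. The exponent $1/2$ is best possible.

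## 1 Introduction

Predictive state representations summarize a history by predictions about the future. They come in two forms. Observable operator models (OOMs) and linear predictive state representations update a vector by a linear map that depends on the observation (Jaeger 2000; Littman, Sutton, & Singh 2001). They include hidden Markov models (HMMs), as well as some processes that no finite HMM generates exactly. The predictive linear-Gaussian model (PLG) instead updates the mean and variance of $n$ future measurements. Rudary & Singh (2008) showed that its variance-adjusted form represents every $n$-dimensional linear dynamical system (LDS) with vector-valued observations.

Rudary and Singh also observed that PLGs and the continuous OOMs of Jaeger (2001) describe different systems. This leaves open whether the two theories meet once small errors are allowed, as they must be for learned models. It also leaves open whether predictive state then has any advantage over hidden state on Gaussian systems.

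Here we answer both questions for nondegenerate Gaussian trajectories of finite length, with the actions held fixed. We make no stability, stationarity or conditioning assumption. Roughly, a weak correlation $\rho$ between past and future adds $\rho^2\log(1/\rho)$ to the logarithm of the size of an OOM (Theorem 1). At fine accuracy it adds between $\rho$ and $\rho\log N$ for an HMM, where $N$ is the length of the trajectory (Theorem 2). Many weak correlations therefore separate the two models exponentially (Theorem 3). Slow dynamics can force the extra factor $\log N$ (Theorem 4).

## 2 The Models

Observations $Y_1,\dots,Y_N$ are vectors of length $m$, and $N\ge2$. For a set of times $J$, we write $Y_J$ for the corresponding observations and $K_J$ for the corresponding principal block of a matrix $K$. *Cut $t$* divides the past $Y_{\le t}$ from the future $Y_{>t}$. The identity matrix is $\mathbf I$, and $\gamma$ is a standard Gaussian law of any dimension. Logarithms are natural, and all implied constants are absolute.

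### 2.1 Linear-Gaussian Systems

A *linear-Gaussian system of dimension $n$* is a Gaussian law $P$ for $(Y_1,\dots,Y_N)$ with two properties. Its covariance $K$ is positive definite, and at every cut the covariance between past and future has rank at most $n$. We write $p$ for its density and $\Lambda=K^{-1}$.

Under a fixed sequence of actions, every $n$-dimensional LDS or PLG with nonsingular $K$ is such a system. The parameters may vary with time. The mean plays no role in our arguments, so we take it to be zero.

**Canonical Correlations** At cut $t$ there are invertible linear maps of the past and of the future to standard Gaussian vectors $U$ and $V$ with $\mathrm E[U_iV_j]=\rho_{t,i}\delta_{i,j}$ and $0\le\rho_{t,i}<1$. At most $n$ of these *canonical correlations* are nonzero. Define

$$
I_t=\frac12\sum_i\log\frac1{1-\rho_{t,i}^2},\qquad
S_t=I_t+\sum_i\rho_{t,i}^2\log\frac1{\rho_{t,i}},\qquad
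C_t=\frac12\sum_i\log\frac{1+\rho_{t,i}}{1-\rho_{t,i}}.
$$

These are zero for $t=0$ and $t=N$. Their maxima over $t$ are $I$, $S$ and $C$. Here $I_t$ is the mutual information between past and future, and $C_t$ is their common information (Wyner 1975; Satpathy & Cuff 2015). Since $\sum_i\rho_{t,i}^2\le2I_t$ and $C_t=I_t+\sum_i\log(1+\rho_{t,i})$,

$$
I\le S\le O(1+I\log 2n),\qquad I\le C\le I+\sqrt{2nI}. \tag{1}
$$

### 2.2 OOMs and HMMs

An OOM of dimension $D$ consists of vectors $w,\sigma\in\mathbb R^D$ and an integrable $D\times D$ matrix function $\tau(y)$, with $\sigma^\top w=1$ and $\sigma^\top\int\tau(y)\,dy=\sigma^\top$. It assigns to $y_1,\dots,y_t$ the density

$$\sigma^\top\tau(y_t)\cdots\tau(y_1)w,$$

which must be nonnegative.

An HMM is an OOM in which $w$ and $\tau(y)$ are entrywise nonnegative and $\sigma$ is the all-ones vector. It has hidden states $X_0,X_1,\dots$, and it draws $(Y_t,X_t)$ from a law that depends only on $X_{t-1}$. Requiring emissions to depend on a single state would at most square the number of states.

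**Definition 1.** *For $0<\varepsilon\le1/10$, $D_\varepsilon$ is the least dimension of an OOM whose law on $N$ steps is within total variation distance $\varepsilon$ of $P$. Likewise, $M_\varepsilon$ is the least number of states of such an HMM.*

Our constructions use matrices that vary with time. A clock removes this dependence.

**Lemma 1.** *Suppose a probability density equals $G_N(y_N)\cdots G_1(y_1)$, where each $G_t$ is integrable and has at most $b$ rows and columns. Then it is the $N$-step law of an OOM of dimension at most $(N+1)b$. If all entries are nonnegative, the OOM can be taken to be an HMM.*

*Proof.* Use one block of coordinates for each of the times $0,\dots,N$. Let $\tau(y)$ send block $t-1$ to block $t$ by $G_t(y)$, and multiply the last block by a fixed probability density. Let $w$ be the unit vector in block $0$. Put $\sigma_N=1$ and $\sigma_{t-1}^\top=\sigma_t^\top\int G_t$. In the nonnegative case, discard the coordinates where $\sigma$ vanishes and rescale the others by $\sigma$. ∎

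## 3 Approximation by OOMs

Truncating an expansion of $p$ could produce negative densities. We therefore truncate $\sqrt p$ and square the result.

**A Single Cut** Mehler's formula for the orthonormal Hermite functions $\phi_k$ reads

$$
\sum_{k\ge0}r^k\phi_k(u)\phi_k(v)\;\propto\;\exp\left(-\frac{(1+r^2)(u^2+v^2)-4ruv}{2(1-r^2)}\right).
$$

Choose $0\le r\le\rho$ with $2r/(1+r^2)=\rho$. After rescaling, the right side is the square root of a Gaussian density with correlation $\rho$. Passing to canonical coordinates acts unitarily on functions of the past and on functions of the future. So the squared singular values of $\sqrt p$, viewed as a kernel across cut $t$, are

$$
\pi(k)=\prod_i(1-x_i)x_i^{k_i},\qquad k\in\mathbb N^n,\qquad x_i=r_i^2\le\rho_{t,i}^2.
$$

**Joining the Cuts** We use the tensor-train truncation theorem (Oseledets 2011; for functions, Rohrbach et al. 2020, Theorem 2.7). Suppose $f\in L^2$ has, at every cut, an approximation of rank $b$ with squared error at most $\delta$. Then there is a product $\varphi=F_N(y_N)\cdots F_1(y_1)$ of square-integrable matrices of size at most $b$ with $\|f-\varphi\|_2^2\le(N-1)\delta$.

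Apply this with $f=\sqrt p$ and $\delta=\varepsilon^2/N$, and let $\hat\varphi=\varphi/\|\varphi\|_2$. Then

$$
\tfrac12\|f^2-\hat\varphi^2\|_1\le\tfrac12\|f-\hat\varphi\|_2\|f+\hat\varphi\|_2=\sqrt{1-\langle f,\hat\varphi\rangle^2}\le\|f-\varphi\|_2\le\varepsilon.
$$

The function $\varphi^2$ is the product of the matrices $F_t\otimes F_t$. By Lemma 1, if at every cut some $b$ indices carry $\pi$-mass at least $1-\varepsilon^2/N$, then

$$
D_\varepsilon\le(N+1)b^2. \tag{2}
$$

**Counting Indices** Let $\theta=1/(4\log2n)<1/2$. The function $g(x)=\log\frac1{1-x}+\frac{x\log(1/x)}{1-x}$ is increasing. Because $x\log(1/x)\le1-x$, we have $\sum_ig(\rho_{t,i}^2)\le4S_t$.

The inequalities $1-x^{1-\theta}\ge(1-x)/2$ and $1-x^\theta\le\theta\log(1/x)$ give

$$
\log\frac{(1-x)^{1-\theta}}{1-x^{1-\theta}}\le\theta\left[\log\frac1{1-x}+\frac{2x^{1-\theta}\log(1/x)}{1-x}\right]\le\theta\left[2e\,g(x)+\frac2n\right].
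$$

For the last step, $x^{-\theta}\le e$ when $x\ge(2n)^{-4}$. For smaller $x$, the second term in the middle bracket is at most $4x^{1/4}\le2/n$.

Summing over $i$ gives $\sum_k\pi(k)^{1-\theta}\le e^{\theta(22S+2)}$. At most $b$ indices have $\pi(k)\ge1/b$, and the others have total mass at most $b^{-\theta}e^{\theta(22S+2)}$. Thus (2) applies once $\log b\ge22S+2+\theta^{-1}\log(N/\varepsilon^2)$.

This proves the upper half of the first theorem. The lower half says that no other construction does substantially better.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every linear-Gaussian system of dimension $n$ and every $0<\varepsilon\le1/10$,*

$$
cS-O(\log2n)\;\le\;\log D_\varepsilon\;\le\;O\big(S+\log(2n)\log(N/\varepsilon)\big).
$$

The lower bound is proved in Appendix A. It holds even for models that assign negative densities. The proof finds a bounded test function that has large expectation under $P$ but small operator norm, so that no kernel of low rank can imitate $P$ on it.

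## 4 Approximation by HMMs

An HMM cannot use cancellation, so truncation is not available. Instead we design noisy linear measurements of the trajectory, given which the observations are independent. Each measurement involves only an interval of time, and it carries little information. We then replace each measurement by a finite sample.

### 4.1 Decoupling the Observations

**A Single Cut** Write $\Lambda(y)=y^\top\Lambda y$. In the canonical coordinates of cut $t$, define

$$
\alpha_t(y)=\sum_i\frac{u_i^2}{1-\rho_{t,i}},\qquad\beta_t(y)=\sum_i\frac{v_i^2}{1-\rho_{t,i}},
$$

where unpaired coordinates have $\rho_{t,i}=0$. Put $\alpha_0=\beta_N=0$. The form $\alpha_t$ depends only on the past, and $\beta_t$ only on the future. For $0<t<N$,

$$
\alpha_t+\beta_t-\Lambda=\sum_i\frac{\rho_{t,i}(u_i+v_i)^2}{1-\rho_{t,i}^2}\ge0. \tag{3}
$$

Given any past, some future makes (3) an equality, and vice versa.

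Conditioning on a noisy linear measurement adds a positive semidefinite matrix to $\Lambda$. So (3) describes a measurement that separates past from future. But it also creates new dependence within each side, and repeating the step naively could compound this effect.

**All Cuts Together** We avoid the problem by defining the form for each interval directly from the original system. For $J=(l,r]$, let

$$
\Lambda^J(x)=\sup_{y:\;y_J=x}\big[\Lambda(y)-\alpha_l(y)-\beta_r(y)\big]. \tag{4}
$$

In particular $\Lambda^{(0,N]}=\Lambda$. The following estimate, proved in Appendix B, is the main step. Its right side depends only on the endpoints of $J$.

**Lemma 2.** *The supremum (4) is a finite quadratic form. Its matrix satisfies $\Lambda^J\succeq\Lambda_J$ and*

$$\log\det(\Lambda^JK_J)\le6(C_l+C_r).$$

Split $J$ into $J_1=(l,t]$ and $J_2=(t,r]$. By (3),

$$
\Lambda(y)-\alpha_l(y)-\beta_r(y)\le[\alpha_t(y)-\alpha_l(y)]+[\beta_t(y)-\beta_r(y)].
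$$

Change $y$ after time $t$ to obtain a $y'$ with equality in (3). The first bracket then equals $\Lambda(y')-\alpha_l(y')-\beta_t(y')$, which is at most $\Lambda^{J_1}(y_{J_1})$. In the same way, the second bracket is at most $\Lambda^{J_2}(y_{J_2})$. Therefore

$$E_J:=(\Lambda^{J_1}\oplus\Lambda^{J_2})-\Lambda^J\succeq0.$$

We have $K_J^{-1}\preceq\Lambda_J\preceq\Lambda^J$ and $\det K_J\le\det K_{J_1}\det K_{J_2}$. Lemma 2 then gives

$$
\det(\mathbf I+E_JK_J)=\det(K_J^{-1}+E_J)\det K_J\le\prod_{i=1,2}\det(\Lambda^{J_i}K_{J_i})\le e^{24C}. \tag{5}
$$

Now halve $(0,N]$ repeatedly, as evenly as possible, down to single times. There are $N-1$ intervals that get split, and each time lies in at most $\lceil\log_2N\rceil$ of them. Below, $J$ ranges over these intervals. With each $E_J$ extended by zeros, the sum telescopes:

$$
\Lambda+\sum_JE_J=\bigoplus_{t=1}^N\Lambda^{\{t\}}. \tag{6}
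$$

### 4.2 Choosing the Hidden States

**Sampling** Let $\xi_J$ be $E_J^{1/2}Y_J$ plus independent standard Gaussian noise. Let $\ell_J(\xi,y)$ be its conditional density given $Y=y$, divided by its marginal density. Draw $L$ independent samples $\xi_J^1,\dots,\xi_J^L$ from that marginal, independently for each $J$. Define

$$
r_J(y)=\frac1L\sum_{k=1}^L\ell_J(\xi_J^k,y),\qquad\tilde q(y)=p(y)\prod_Jr_J(y).
$$

For fixed $y$, the $r_J(y)$ are independent and nonnegative, with mean one.

Under the product of its marginals, the likelihood ratio of a Gaussian pair with correlation $\lambda$ has second moment $1/(1-\lambda^2)$. Multiplying over the canonical pairs of $(\xi_J,Y)$ shows that $\ell_J$ has second moment $\det(\mathbf I+E_JK_J)$. Telescoping the product and using (5),

$$
\mathrm E\|\tilde q-p\|_1\le\sum_J\mathrm E|r_J(Y)-1|\le Ne^{12C}/\sqrt L.
$$

Take $L=\lceil(N/\varepsilon)^2e^{24C}\rceil$, and fix samples for which $\|\tilde q-p\|_1\le\varepsilon$. The normalization of $\tilde q$ is then within total variation distance $\varepsilon$ of $P$.

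**The Transition Matrices** Expand $\tilde q$ as a sum over labels $k_J\in\{1,\dots,L\}$. By (6), each term has the form

$$
\prod_Jw_J(k_J)\cdot\exp\Big(-\frac12\sum_t\Lambda^{\{t\}}(y_t)+\sum_J\langle E_J^{1/2}\xi_J^{k_J},y_J\rangle\Big)
$$

with positive weights $w_J$. Assign each weight to the first time in its interval. The term is now a product over $t$ of nonnegative integrable functions. The $t$th depends only on $y_t$ and on the labels of intervals containing $t$.

Take as the state at cut $t$ the labels of the intervals that cross it, and allow only transitions that preserve shared labels. This writes $\tilde q$ as a product of nonnegative matrices of size at most $L^{\lceil\log_2N\rceil}$. Lemma 1 gives the upper half of the next theorem.

**Theorem 2.** *For every linear-Gaussian system of dimension $n$ and every $0<\varepsilon\le1/10$,*

$$
C-12\sqrt{n\varepsilon}\;\le\;\log M_\varepsilon\;\le\;O\big((C+\log(N/\varepsilon))\log N\big).
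$$

The lower bound is proved in Appendix C.

With (1), the two theorems give a classification. Consider a family of systems with $N$ polynomial in $n$. It has OOMs of quasi-polynomial size at every inverse-polynomial accuracy if and only if its *mutual* information $I$ is polylogarithmic in $n$. It has such HMMs if and only if its *common* information $C$ is polylogarithmic in $n$.

## 5 Separating OOMs from HMMs

**Many Weak Correlations** Consider the stationary, fully observed LDS in $\mathbb R^n$ given by

$$
Y_{t+1}=\rho Y_t+\sqrt{1-\rho^2}\,\omega_{t+1}, \tag{7}
$$

where $Y_1,\omega_2,\omega_3,\dots$ are independent standard Gaussian vectors. At every cut it has $n$ canonical correlations equal to $\rho$. Its mutual information can therefore be tiny while its common information is large.

**Theorem 3.** *Let $n\ge4$, $0<\eta<1/2$ and $\rho=n^{-1/2-\eta}$. For every $N\ge2$ and $0<\varepsilon\le1/10$, system (7) has*

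$$D_\varepsilon\le(N+1)(4N/\varepsilon^2)^{2/\eta}.$$

*Every HMM with at most $\exp(n^{1/2-\eta}/2)$ states is at total variation distance at least $1-\exp(-(N-1)n^{-2\eta}/2500)$ from it.*

For the first statement, put $z=1/(n\rho^2)=n^{2\eta}$ and $|k|=\sum_ik_i$. Then $\sum_k\pi(k)z^{|k|}\le(1-1/n)^{-n}\le4$. So the indices with $|k|>d$ have mass at most $4n^{-2\eta(d+1)}$. This is at most $\varepsilon^2/N$ for $d=\lfloor\log(4N/\varepsilon^2)/(2\eta\log n)\rfloor$. The remaining indices number at most $(n+1)^d\le(4N/\varepsilon^2)^{1/\eta}$, and (2) applies. The second statement is proved in Appendix C.

At $N=n$ and fixed $\eta$, the OOM has polynomial size, while the error of every such HMM tends to one. The exponent $1/2$ cannot be raised. Indeed, if $D_{1/10}$, $N$ and $1/\varepsilon$ are polynomial in $n$, then Theorem 1 gives $I=O(\log n)$. By (1) and Theorem 2, $\log M_\varepsilon$ is then at most of order $\sqrt n\log^{3/2}n$.

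**Slow Dynamics** There is a second cost of hidden state, which no single cut reveals. Let $a=1-1/N$. Let the $n$ coordinates of $Y$ be independent stationary Gaussian processes with autocovariance

$$
\delta_{k,0}-\frac{a^{|k|}}{4N}\quad\text{at lag }k. \tag{8}
$$

Each is a stable ARMA(1,1) process with spectral density between $1/2$ and $1$. Its covariance between past and future has rank one and norm at most $1/4$. So the system has dimension $n$, and its canonical correlations are at most $1/2$. In particular $C\le n$ and $S\le n$.

**Theorem 4.** *There are absolute constants $c>0$ and $N_0$ such that system (8) has $\log M_\varepsilon\ge cn\log N$ for all $n\ge1$, $N\ge N_0$ and $0<\varepsilon\le N^{-3}$.*

For $n\ge\log N$ and $\varepsilon=N^{-3}$, this matches the upper bound of Theorem 2. The proof, in Appendix C, shows that the hidden state must carry information about partial sums at every time scale.

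## 6 Related Work

We compare our results with three lines of work: separations between models, low-rank approximation of Gaussians, and common information.

Jaeger's (2000) probability clock separates OOMs from HMMs for exact representation. Glasser et al. (2019) give further separations between tensor factorizations of discrete distributions. The closest precedent for Theorem 3 is the exponential gap between quantum and classical approximate sampling by two parties (Ambainis et al. 2003). Those results concern particular constructed distributions, whereas Theorems 1 and 2 apply to every linear-Gaussian system. Theorem 4 is a Gaussian counterpart, for generative models, of the streaming lower bounds for the coin problem (Braverman, Garg, & Woodruff 2020). That work is the source of the idea that tracking a sum costs information at many scales.

Rohrbach et al. (2020) bound the tensor-train ranks of Gaussian densities in $L^2$. When the off-diagonal blocks of $\Lambda$ have rank $n$, their bound is the $n$th power of a logarithmic term times a measure of conditioning. They also treat exponentially decaying singular values. For a fixed system and very small $\varepsilon$, their bound is smaller than the one displayed in Theorem 1. Ours is free of conditioning, adapts to arbitrary canonical correlations, and comes with a lower bound.

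The tools for our OOM upper bound are known. They are the mode decomposition of Gaussian states (Botero & Reznik 2003), truncation controlled by Rényi entropy (Verstraete & Cirac 2006), and squaring a tensor train (Cui & Dolgov 2022). The lower bound adapts the method of dual polynomials (Sherstov 2011) to Gaussian space.

At a single cut, the operational meaning of $C_t$ and the use of random samples go back to Wyner (1975). Our converse combines the hypercontractive approach of Sula & Gastpar (2019) with a change of measure, as in Tyagi & Watanabe (2020). For many variables, Li & El Gamal (2017) construct one discrete variable that makes all coordinates of a log-concave law independent. For scalar observations its entropy is at most the dual total correlation plus $O(N^2)$. An HMM may discard information over time, and Theorem 2 exploits this. The measurements in Section 4 are Hubbard–Stratonovich variables (Hubbard 1959), and their choice is guided by balanced stochastic realization (Desai & Pal 1984). We know of no earlier form of Lemma 2 or of the resulting bound on HMM size.

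## 7 Conclusion

We have related the sizes of OOMs and HMMs for a nondegenerate linear-Gaussian system to two explicit functions of its canonical correlations. When the horizon and the inverse accuracy are polynomial in $n$, linear predictive models of quasi-polynomial size exist whenever past and future share polylogarithmic information. Finite hidden-state models can fail even when they share almost none.

Several questions remain. Our lower bounds apply to controlled models, since one may fix the actions, but our upper bounds treat one action sequence at a time. A model that is accurate for all bounded policies would require a new construction. We have also not determined the best constants or the best additive terms in Theorems 1 and 2.

## Appendix A: The Lower Bound for OOMs

Fix a cut $t$ and write $\rho_i=\rho_{t,i}$. Let $\mu$ and $\nu$ be the laws of past and future under $P$. Let $q$ be the density, possibly signed, of a model of dimension $D$ with $\|q-p\|_1\le1/5$.

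**Tests** Suppose $|T|\le1$ and $\mathrm E_PT\ge1/2$. Let $\|T\|$ be the norm of the operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $T$. We claim that

$$
(20D)^{3/2}\|T\|\ge1/10. \tag{9}
$$

The density of $q$ relative to $\mu\otimes\nu$ is $f(u,v)=\sum_ja_j(u)b_j(v)$, with at most $D$ terms. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. So we may assume $\|b_j\|_1=1$ and $|a_j(u)|\le\|f(u,\cdot)\|_1$.

Restrict to the rectangle where $\|f(u,\cdot)\|_1\le20$ and $\sum_j|b_j(v)|\le20D$. By Markov's inequality its complement has $P$-probability at most $0.06+0.05$. So the integral of $Tq$ over the rectangle is at least $0.5-0.11-0.2>1/10$. The restricted factors satisfy $\|a_j\|_2\le20$ and $\|b_j\|_2\le\sqrt{20D}$. This proves (9).

**Mutual Information** Under $P$, the logarithm of $dP/d(\mu\otimes\nu)$ has mean $I_t$ and variance $\sum_i\rho_i^2\le2I_t$. Let $T$ indicate that it is at least $I_t-2\sqrt{I_t}$. Chebyshev's inequality gives $\mathrm E_PT\ge1/2$. Also $\|T\|^2\le(\mu\otimes\nu)(T=1)\le e^{2-I_t/2}$. By (9),

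$$
I_t=O(\log2D). \tag{10}
$$

**A Test for Weak Correlations** Consider a group of canonical pairs with all $\rho_i\le\lambda\le1/2$ and $k=\sum_i\rho_i^2\ge200$. Let $d=\lfloor k/80\rfloor$. Let $h$ minimize the $L^1(\gamma)$ norm among monic polynomials of degree $d$, and put $\psi=\operatorname{sign}h$. By minimality, $\psi$ is orthogonal to all polynomials of degree less than $d$.

Suppose $x_0\ge0$ is a zero of $h$, and let $f(x)=h(x)/(x-x_0)$. Orthogonality says that half of the mass of $|f|\,d\gamma$ lies above $x_0$. Hypercontractivity (Nelson 1973) gives $\|f\|_4\le3^{(d-1)/2}\|f\|_2$, and Hölder's inequality then gives $\|f\|_2\le3^{d-1}\|f\|_1$. By Cauchy–Schwarz, $1/2\le3^{d-1}e^{-x_0^2/4}$. Thus $x_0^2<5d\le k/16$, and $\psi=1$ on $[\sqrt k/4,\infty)$.

Let $R=\operatorname{diag}(\rho_i)$ on the group, and $w(u)=Ru/|Ru|$. Define $T(u,v)=\psi(\langle w(u),v\rangle)$ when $|Ru|^2\ge k/4$, and $T=0$ otherwise.

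Since $\mathrm Ee^{-|RU|^2/2}\le e^{-k/4}$, the second case has probability at most $e^{-k/8}$. Given $U=u$, the variable $\langle w(u),V\rangle$ is Gaussian with mean $|Ru|$ and variance at most one. Therefore

$$
P(T\ne1)\le2e^{-k/32}. \tag{11}
$$

Let $\psi_j$ be the normalized Hermite coefficients of $\psi$. Where it is nonzero, the kernel of $TT^*$ is $\sum_{j\ge d}\psi_j^2\langle w(u),w(u')\rangle^j$. Its absolute value is at most $|4\zeta/k|^d$, where $\zeta=\sum_i\rho_i^2u_iu_i'$.

For independent standard $u$ and $u'$, the variable $\zeta$ is symmetric, and $\mathrm Ee^{\zeta/\lambda}=\prod_i(1-\rho_i^4/\lambda^2)^{-1/2}\le e^k$. Bounding the operator norm of $TT^*$ by its Hilbert–Schmidt norm gives

$$
\|T\|^4\le(4/k)^{2d}\,\mathrm E\zeta^{2d}\le(4/k)^{2d}(2d)!\,\lambda^{2d}e^k\le\lambda^{2d}e^k. \tag{12}
$$

**Combining the Groups** Let $j^*$ be the least nonnegative integer with $2^{j^*}\ge\log2n$. For $0\le j\le j^*$, group $j$ holds the pairs with $2^j\le\log(1/\rho_i)<2^{j+1}$. Let $k_j$ be the sum of their $\rho_i^2$. Keep group $j$ if $k_j\ge200(j^*-j+1)$.

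Let $T$ be the product of the tests for the kept groups, with $\lambda=e^{-2^j}$ in group $j$. By (11), $P(T\ne1)<0.01$. The groups involve independent coordinates, so their operator norms multiply. Since $\lfloor k_j/80\rfloor\ge k_j/160$, (9) and (12) give

$$
\sum_{j\text{ kept}}\left(\frac{2^jk_j}{320}-\frac{k_j}4\right)\le O(\log2D).
$$

So the kept groups contribute $O(\log2D+I_t)$ to $\sum_i\rho_i^2\log(1/\rho_i)$. The other groups contribute at most $\sum_j200(j^*-j+1)2^{j+1}=O(\log2n)$. Pairs with $\rho_i>1/e$ contribute at most $2I_t$. All remaining pairs have $\rho_i\le1/(2n)$ and together contribute at most one. With (10), $S_t=O(\log D+\log2n)$. This completes the proof of Theorem 1. ∎

## Appendix B: Proof of Lemma 2

Taking $y=0$ outside $J$ in (4) gives $\Lambda^J\succeq\Lambda_J$. By the chain rule,

$$
\tfrac12\log\det(\Lambda_JK_J)=I(Y_J;Y_{\le l})+I(Y_J;Y_{>r}\mid Y_{\le l})\le I_l+I_r\le C_l+C_r.
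$$

It remains to prove finiteness and the bound $\log\det(\Lambda_J^{-1}\Lambda^J)\le4(C_l+C_r)$.

**Normalization** Order the variables as $Y_{\le l},Y_{>r},Y_J$, allowing empty blocks. Change coordinates within each block so that

$$
\Lambda=\begin{pmatrix}\mathbf I&B&W_-\\B^\top&\mathbf I&W_+\\W_-^\top&W_+^\top&\mathbf I\end{pmatrix}.
$$

In these coordinates $\alpha_l$ has matrix $\mathbf I+R_-$, where $R_-\succeq0$ is defined by

$$
R_-^2=\begin{pmatrix}B&W_-\end{pmatrix}\begin{pmatrix}\mathbf I&W_+\\W_+^\top&\mathbf I\end{pmatrix}^{-1}\begin{pmatrix}B&W_-\end{pmatrix}^\top.
$$

The eigenvalues of $R_-$ are the $\rho_{l,i}$. Both facts are immediate in the past coordinates $u_i/\sqrt{1-\rho_{l,i}^2}$. Any other normalization of the past differs from these by an orthogonal map, and the displayed expression does not depend on the coordinates used after time $l$. Similarly, $\beta_r$ has matrix $\mathbf I+R_+$, where $R_+$ has eigenvalues $\rho_{r,i}$.

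Put $F_-=W_--BW_+$ and $F_+=W_+-B^\top W_-$. Block inversion gives

$$
R_-^2=BB^\top+F_-(\mathbf I-W_+^\top W_+)^{-1}F_-^\top\succeq BB^\top+F_-F_-^\top.
$$

Likewise $R_+^2\succeq B^\top B+F_+F_+^\top$. Now set

$$
R=R_-\oplus R_+,\qquad H=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad W=\begin{pmatrix}W_-\\W_+\end{pmatrix},\qquad F=\begin{pmatrix}F_-\\F_+\end{pmatrix}=(\mathbf I-H)W.
$$

A positive semidefinite matrix with two blocks is at most twice its block diagonal, so

$$
FF^\top\preceq2(R^2-H^2). \tag{13}
$$

The square root is operator monotone, so $-R\preceq H\preceq R$. Hence $Z=R-H$ satisfies $0\preceq Z\preceq2R\prec2\mathbf I$. Definition (4) becomes

$$
\Lambda^J(x)=|x|^2+\sup_z\,[2z^\top Wx-z^\top Zz].
$$

Suppose for now that $Z\succ0$. Then $\Lambda^J=\mathbf I+W^\top Z^{-1}W$.

**The Determinant** We have $R^2-H^2=Z^2+ZH+HZ$, and therefore

$$
(\mathbf I-H)Z(\mathbf I-H)+2(R^2-H^2)=(\mathbf I+H)Z(\mathbf I+H)+2Z^2.
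$$

Conjugation by $\mathbf I\oplus(-\mathbf I)$ shows that $\det(\mathbf I-H)=\det(\mathbf I+H)$. Let $T=Z^{1/2}(\mathbf I+H)Z^{-1/2}$. Using (13),

$$
\det\Lambda^J=\frac{\det\big((\mathbf I-H)Z(\mathbf I-H)+FF^\top\big)}{\det\big((\mathbf I-H)Z(\mathbf I-H)\big)}\le\frac{\det(T^\top T+2Z)}{\det(T^\top T)}=\prod_i\big(1+2s_i(Z^{1/2}T^{-1})^2\big),
$$

where $s_i$ denotes the $i$th largest singular value.

By (13), $ZH+HZ\succeq-Z^2$. So $(T+T^\top)/2\succeq\mathbf I-Z/2\succ0$. We use two standard inequalities (Bhatia 1997). The Fan–Hoffman inequality says that each singular value of a matrix is at least the corresponding eigenvalue of its symmetric part. Horn's inequality says that $\sum_i\varphi(s_i(AB))\le\sum_i\varphi(s_i(A)s_i(B))$ whenever $\varphi(e^x)$ is convex and increasing.

Let $z_1\ge z_2\ge\cdots$ be the eigenvalues of $Z$. The first inequality gives $s_i(T^{-1})\le(1-z_i/2)^{-1}$. The second, with $\varphi(s)=\log(1+2s^2)$, gives

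$$
\det\Lambda^J\le\prod_i\left(1+\frac{2z_i}{(1-z_i/2)^2}\right)=\prod_i\left(\frac{1+z_i/2}{1-z_i/2}\right)^2\le\left(\frac{\det(\mathbf I+R)}{\det(\mathbf I-R)}\right)^2=e^{4(C_l+C_r)}.
$$

If $Z$ is singular, replace $R$ by $R+\delta\mathbf I$ for small $\delta>0$. This preserves (13). As $\delta$ decreases to zero, the resulting forms increase to $\Lambda^J$. They are all at least $\mathbf I$ and have bounded determinants, so the limit is finite and obeys the same bound. ∎

## Appendix C: The Lower Bounds for HMMs

**Changing the Measure** Let $Q$ be the joint law of the hidden states and observations of an HMM with $M$ states. Let $q$ be its density for $Y$, and suppose $\int\min(p,q)\ge e^{-\kappa}$. Reweight $Q$ by $\min(1,p/q)$ and normalize, and call the result $Q'$. Then

$$
Q'\le e^\kappa Q,\qquad Q'_Y\le e^\kappa P.
$$

In particular $\mathrm{KL}(Q'\|Q)\le\kappa$ and $\mathrm{KL}(Q'_Y\|P)\le\kappa$. Any conditional mutual information that vanishes under $Q$ is at most $\mathrm{KL}(Q'\|Q)\le\kappa$ under $Q'$.

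**An Entropy Inequality** Let $P_\lambda$ be the law of two standard Gaussian vectors in $\mathbb R^n$ with cross-covariance $\lambda\mathbf I$, where $0<\lambda<1$. Nelson's (1973) inequality states that $\mathrm E_{P_\lambda}[f(U)g(V)]\le\|f\|_{1+\lambda}\|g\|_{1+\lambda}$.

Given a law $\mu$ for $(U,V)$, take $f^{1+\lambda}=d\mu_U/d\gamma$ and $g^{1+\lambda}=d\mu_V/d\gamma$. The variational formula for relative entropy gives

$$
\mathrm{KL}(\mu_U\|\gamma)+\mathrm{KL}(\mu_V\|\gamma)\le(1+\lambda)\,\mathrm{KL}(\mu\|P_\lambda). \tag{14}
$$

Suppose $\mu$ has finite second moments and finite differential entropy $h$. Expanding (14) and dropping a negative multiple of $\log\frac1{1-\lambda^2}$ gives

$$
h(U,V)\le n\log2\pi+\frac{\mathrm E|U-V|^2}{2(1-\lambda)}+\frac{I(U;V)}\lambda. \tag{15}
$$

**Lemma 3.** *Let $P^*$ be the law of $n$ independent standard Gaussian pairs with correlations $\rho_i\in[0,1)$, and let $C^*=\frac12\sum_i\log\frac{1+\rho_i}{1-\rho_i}$. Let $0<\kappa\le n/4$. Suppose the law of $(U,V)$ has relative entropy at most $\kappa$ with respect to $P^*$. If $X$ takes at most $M$ values and $I(U;V\mid X)\le\kappa$, then $\log M\ge C^*-11\sqrt{n\kappa}$.*

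*Proof.* Divide $U_i$ and $V_i$ by $\sqrt{1-\rho_i}$. Let $A=(U-V)/\sqrt2$, and let $B$ be $U+V$ standardized under $P^*$. Under $P^*$, these are independent standard Gaussian vectors. The negative log density of $P^*$ in the rescaled coordinates is $n\log2\pi+C^*+(|A|^2+|B|^2)/2$. Under the actual law, therefore,

$$h(U,V)\ge n\log2\pi+C^*+\tfrac12\mathrm E(|A|^2+|B|^2)-\kappa.$$

Apply (15) given each value of $X$, and use $\log M\ge h(U,V)-h(U,V\mid X)$. This gives

$$
\log M\ge C^*-\kappa-\frac\kappa\lambda-\frac12\left[\frac{1+\lambda}{1-\lambda}\mathrm E|A|^2-\mathrm E|B|^2\right].
$$

Take $\lambda=\sqrt{\kappa/n}\le1/2$. Talagrand's (1996) inequality $W_2(\mu,\gamma)^2\le2\,\mathrm{KL}(\mu\|\gamma)$ gives $\mathrm E|A|^2\le n(1+\sqrt2\lambda)^2$ and $\mathrm E|B|^2\ge n(1-\sqrt2\lambda)^2$. The resulting bound on the bracket is convex in $\lambda$, vanishes at zero, and is below $9n$ at $\lambda=1/2$. So the bracket is at most $18n\lambda$, and the total loss is at most $11n\lambda$. ∎

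**Proof of Theorem 2** Let $\kappa=\log\frac1{1-\varepsilon}\le10\varepsilon/9$. Apply Lemma 3 under $Q'$, with $X=X_t$, to the canonical pairs of cut $t$ that have nonzero correlation. This gives $\log M\ge C_t-12\sqrt{n\varepsilon}$. ∎

**Proof of Theorem 3** Suppose the distance is less than $1-e^{-\kappa}$, where $\kappa=(N-1)n\rho^2/2500$. Work under $Q'$. Let $d_t$ be the relative entropy of the law of $Y_t$ with respect to $\gamma$. Let $d_t+\delta_t$ be that of $(Y_t,Y_{t+1})$ with respect to $P_\rho$.

The chain rule and convexity give $d_1+\sum_t\delta_t\le\kappa$. By (14), $d_{t+1}\le\rho d_t+(1+\rho)\delta_t$. Since $\rho\le1/2$, it follows that $\sum_td_t\le3\kappa$. The chain rule for $\mathrm{KL}(Q'\|Q)$ gives $\sum_tI(Y_t;Y_{t+1}\mid X_t)\le\kappa$.

So for some $t$, both $d_t+\delta_t$ and $I(Y_t;Y_{t+1}\mid X_t)$ are at most $5\kappa/(N-1)=n\rho^2/500$. Here $C^*\ge n\rho$, and Lemma 3 gives $\log M\ge n\rho(1-11/\sqrt{500})>n\rho/2$. ∎

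**Proof of Theorem 4** Take $\kappa=2N^{-3}$ and work under $Q'$. All $o(1)$ terms are as $N\to\infty$, uniformly in $n$. Let $s_J=\sum_{t\in J}Y_t$ and $s=s_{(0,N]}$. Since $K\preceq\mathbf I$, we have $\|s_J\|_4=O(\sqrt{n|J|})$.

For any two laws, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give

$$
|\mathrm E_\mu f-\mathrm E_\nu f|\le\sqrt{\mathrm{KL}(\mu\|\nu)}\,\big(\|f\|_{L^2(\mu)}+\|f\|_{L^2(\nu)}\big). \tag{16}
$$

Compare $Q'_Y$ with $P$ in (16), and use $a^{N-1}\ge1/e$ in (8). This gives $\mathrm E|s|^2\le(0.91+o(1))nN$. It also gives $\mathrm E|s_J|^2=(1+o(1))n|J|$ whenever $|J|\le\sqrt N$.

*Step 1: the states at the ends of a block predict its sum.* For $J=(l,r]$, let $e_J=s_J-\mathrm E[s_J\mid X_l,X_r]$. Let $F$ be a vector function of the observations outside $J$ and of the states $X_t$ with $t\le l$ or $t\ge r$. Then $I(Y_J;F\mid X_l,X_r)\le\kappa$.

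Compare the actual law with the one that has the same conditional marginals but makes $Y_J$ and $F$ independent given $(X_l,X_r)$. Under the latter, $\langle e_J,F\rangle$ has mean zero. So (16) gives

$$|\mathrm E\langle e_J,F\rangle|\le2\sqrt\kappa\,\|e_J\|_4\|F\|_4.$$

Fix $g\le\sqrt N$. Consider the blocks $(l,l+g]\subseteq(0,N]$ with $l$ in one residue class modulo $g$. Apply the last inequality with $F=s-e_J$, and with $F=e_{J'}$ for the other blocks $J'$. We obtain

$$
0\le\mathrm E\Big|s-\sum_Je_J\Big|^2\le\mathrm E|s|^2-\sum_J\mathrm E|e_J|^2+O(\sqrt\kappa\,nN^2).
$$

The error is $o(nN)$, and $\sum_J\mathrm E|s_J|^2=(1+o(1))nN$. Hence, for large $N$,

$$\sum_J\mathrm E\big|\mathrm E[s_J\mid X_l,X_r]\big|^2\ge0.08\,nN.$$

*Step 2: each scale requires information.* Now let $g=100^j$ with $j\ge1$. Let $J^\circ$ be $J$ with $g/100$ times removed from each end. Then $\mathrm E|s_J-s_{J^\circ}|^2\le0.03\,ng$. Sum over the $g$ residue classes and use $|x-y|^2\ge|x|^2/2-|y|^2$. This gives

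$$\sum_{l=0}^{N-g}\mathrm E\big|\mathrm E[s_{J^\circ}\mid X_l,X_r]\big|^2\ge0.01\,gnN,\qquad r=l+g.$$

Write $\Delta(A\mid B)$ for the expected relative entropy, with respect to $\gamma$, of the law of $A$ given $B$. Relative entropy with respect to $\gamma$ is at least half the squared norm of the mean. So each summand above is at most $2g\,\Delta(Y_{J^\circ}\mid X_l,X_r)$. Splitting this quantity by the chain rule,

$$
\sum_{l=0}^{N-g}\Big[\Delta(Y_{J^\circ}\mid X_l)+I(Y_{J^\circ};X_r\mid X_l)\Big]\ge0.005\,nN. \tag{17}
$$

*Step 3: the scales add.* Sum (17) over $j=1,\dots,j^*$, where $j^*=\lfloor\log_{100}\sqrt N\rfloor$.

For fixed $l$, the sets $J^\circ$ at different scales are disjoint. Since $\gamma$ is a product measure, the first terms sum to at most

$$\Delta(Y\mid X_l)\le\mathrm{KL}(Q'_Y\|\gamma)+\log M\le n+\log M.$$

Here we used $dP/d\gamma\le(\det K)^{-1/2}\le e^{n/4}$, which follows from $\mathbf I/2\preceq K\preceq\mathbf I$ and $\operatorname{tr}(\mathbf I-K)=n/4$.

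For the second terms, fix $r$. Let $\mathcal H_t=(X_{\le t},Y_{\le t})$, and let $\mathrm H$ denote Shannon entropy. Because $I(\mathcal H_l;X_r\mid X_l)\le\kappa$,

$$
I(Y_{J^\circ};X_r\mid X_l)\le\kappa+\mathrm H(X_r\mid\mathcal H_{r-100^j})-\mathrm H(X_r\mid\mathcal H_{r-100^{j-1}}).
$$

The sum over $j$ telescopes to at most $j^*\kappa+\log M$. Altogether,

$$
0.005\,j^*nN\le(N+1)(2\log M+n+j^*\kappa).
$$

For large $N$ this gives $\log M\ge cn\log N$. ∎
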